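\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assp}{Assumption}
\newtheorem{expl}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Law}{\mathcal{L}^1}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{A short proof of stabilization by delay feedback for Lipschitz McKean-Vlasov equations with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Li and Yuan showed that a McKean-Vlasov stochastic differential equation with common noise, whose coefficients are globally Lipschitz and vanish at the origin, is exponentially stabilized in mean square by the feedback $-\alpha X(t-\tau)$ if the gain $\alpha$ is large enough and the delay $\tau$ is below an explicit threshold. This paper gives a short proof of their theorem. A change of variable of neutral type cancels the delayed term, after which the ordinary It\^o formula and the Cauchy-Schwarz inequality suffice. No calculus on the space of measures, estimate of $X(t)-X(t-\tau)$, or Razumikhin or Halanay argument is needed. Under the same hypotheses the proof yields a larger delay threshold and a larger decay rate. It also gives their mean-square boundedness theorem, in which the coefficients need not vanish at the origin.
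\end{abstract}

\section{Introduction}
McKean-Vlasov stochastic differential equations (MV-SDEs) with common noise describe a typical member of a large interacting population that is exposed to a shared Brownian motion $W^0$. They have the form
\begin{align}\label{mv}
\dd X(t)=f(X(t),\mu_t)\dd t+g(X(t),\mu_t)\dd W_t+g^0(X(t),\mu_t)\dd W^0_t,
\end{align}
where $\mu_t=\Law(X(t))$ is the law of $X(t)$ conditional on the common randomness. Their basic theory can be found in \cite{CD}.

When \eqref{mv} is unstable, one may try to stabilize it by a feedback which acts after a lag $\tau$. For hybrid SDEs this problem was treated by Lyapunov functionals in \cite{MLH} and by comparison with the undelayed system in \cite{HLDM}. For MV-SDEs, feedback from discrete-time observations was studied in \cite{WHGY}. Chen, Li and Yuan \cite{CLY} considered the controlled system
\begin{align}\label{sys}
\dd X(t)=\big(f(X(t),\mu_t)-\alpha X(t-\tau)\big)\dd t+g(X(t),\mu_t)\dd W_t+g^0(X(t),\mu_t)\dd W^0_t
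\end{align}
with globally Lipschitz coefficients. For explicit ranges of $\alpha$ and $\tau$ they proved mean-square boundedness \cite[Theorem 4.1]{CLY} and, if the coefficients vanish at $(0,\delta_0)$, mean-square exponential stability with an explicit rate \cite[Theorem 5.1]{CLY}. Their proof regards $\alpha(X(t)-X(t-\tau))$ as an error and absorbs it in a Lyapunov functional with a double integral of the coefficients. It relies on an It\^o formula in state and measure, which in turn calls for fourth moments. One could replace the functional by a Razumikhin theorem, such as the later one in \cite{CLY2}, or by Halanay's inequality \cite{H}. That route still needs an estimate of the error, followed by a comparison principle for delay inequalities.

The purpose of this paper is to prove both theorems of \cite{CLY} by cancelling the delayed term, so that this error never appears. If $X$ solves \eqref{sys}, the drift of $X(t)-\alpha\int_{t-\tau}^tX(s)\dd s$ involves only the present state and its conditional law. This passage to neutral form is classical. It is a standard first step in the construction of Lyapunov functionals by Kolmanovskii and Shaikhet \cite{KS,S}, and it is related to Artstein's reduction \cite{A}. For the scalar equation $\dd x=-(ax(t)+\alpha x(t-\tau))\dd t+\sigma x(t)\dd W_t$ with $a\geq0$, it leads to the known stability condition $\sigma^2/2<(a+\alpha)(1-\alpha\tau)$, of which our condition \eqref{lam} is a nonlinear mean-field counterpart. We apply the transformation to $e^{\lambda t}X(t)$ for an explicit $\lambda$, and the decay then follows from a single integration. The outcome is as follows.
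\begin{itemize}
\item Both theorems of \cite{CLY}, with their original constants, follow from one estimate, Theorem \ref{key}. Its proof uses the ordinary It\^o formula once and needs only second moments.
\item Under the hypotheses of the stabilization theorem, let $C$ be the growth constant of $f$, let $D$ be the one-sided growth constant in \eqref{mon}, and let $\alpha>D$. Every delay $\tau<\bar\tau:=(\alpha-D)/(\alpha(\alpha+2C))$ is then admissible, with decay rate $2(\alpha-D)(1-\tau/\bar\tau)$. The threshold is at least $\sqrt6$ times that of \cite{CLY}, and the rate exceeds theirs throughout their range of delays.
\end{itemize}

Section 2 fixes the notation. Section 3 proves the well-posedness and the basic estimate. Sections 4 and 5 deduce the boundedness and the stabilization, and Section 5 also revisits the example of \cite{CLY}. Section 6 contains closing remarks.

\section{Preliminaries}
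We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $\mathcal P_2(\R^d)$ be the set of probability measures on $\R^d$ with finite second moment, $\W_2$ the quadratic Wasserstein distance, and $\delta_0$ the Dirac measure at the origin.

For $i=0,1$, let $(\Omega^i,\mathcal F^i,(\mathcal F^i_t),\mathbb P^i)$ be filtered probability spaces satisfying the usual conditions. They carry $d$-dimensional Brownian motions $W^0$ and $W$, respectively. We work on their completed product $(\Omega,\mathcal F,\mathbb P)$, with the usual augmentation $(\mathcal F_t)$ of the product filtration. Expectations under $\mathbb P$ and $\mathbb P^1$ are denoted by $\E$ and $\E^1$. For a random variable $\xi$ on $\Omega$, let $\Law(\xi)(\omega^0)$ be the law of $\xi(\omega^0,\cdot)$ under $\mathbb P^1$, and put
\[
\|\xi\|=(\E|\xi|^2)^{1/2}.
\]
Since $\W_2^2(\Law(\xi),\Law(\eta))\leq\E^1|\xi-\eta|^2$, the Fubini theorem gives, for square-integrable $\xi$ and $\eta$,
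\begin{align}\label{was}
\|\W_2(\Law(\xi),\Law(\eta))\|\leq\|\xi-\eta\|,\qquad
\|\W_2(\Law(\xi),\delta_0)\|\leq\|\xi\|.
\end{align}
The only other property of conditional laws that we use is the measurability statement which gives a meaning to \eqref{sys}.

\begin{lem}[{\cite[Vol.~II, Lemma 2.5]{CD}}]\label{meas}
If $X$ is a continuous $(\mathcal F_t)$-adapted process in $\R^d$ with $\E\sup_{0\leq t\leq T}|X(t)|^2<\infty$, then $(\Law(X(t)))_{0\leq t\leq T}$ has an $(\mathcal F^0_t)$-adapted version with continuous paths in $\mathcal P_2(\R^d)$.
\end{lem}

\section{The well-posedness and the basic estimate}
Fix $\alpha,\tau>0$. The coefficients are defined on $\R^d\times\mathcal P_2(\R^d)$, with $f$ taking values in $\R^d$ and $g,g^0$ in $\R^{d\times d}$. Throughout, the initial data of \eqref{sys} are
\begin{align}\label{id}
X(\theta)=X(0),\quad-\tau\leq\theta\leq0,
\end{align}
where $X(0)$ is $\mathcal F_0$-measurable and $\|X(0)\|<\infty$. (In \cite{CLY} a moment of order $p\geq4$ is assumed.) Solutions are understood to be continuous and adapted, with $\E\sup_{0\leq t\leq T}|X(t)|^2<\infty$ for all $T>0$. The standing hypothesis is that of \cite{CLY}.

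\begin{assp}\label{A1}
There is $L>0$ such that each $h\in\{f,g,g^0\}$ satisfies
\[
|h(x,\mu)-h(y,\nu)|\leq L\big(|x-y|+\W_2(\mu,\nu)\big),\qquad x,y\in\R^d,\quad\mu,\nu\in\mathcal P_2(\R^d).
\]
\end{assp}

The next result is known \cite[Theorem 3.1]{CLY}. We include the usual Picard argument to keep the paper self-contained.

\begin{thm}\label{wp}
Under Assumption \ref{A1}, system \eqref{sys} with the data \eqref{id} has exactly one solution on $[0,\infty)$.
\end{thm}
\noindent{\bf Proof.}
Fix $T>0$. Consider the continuous adapted processes on $[0,T]$ that start at $X(0)$ and have a square-integrable supremum, extended to $[-\tau,0]$ by \eqref{id}. They form a complete space for the metric $\rho_T^{1/2}$, where $\rho_t(X,X')=\E\sup_{s\leq t}|X(s)-X'(s)|^2$. Let $\Phi X$ be the right-hand side of the integral form of \eqref{sys}, which is well defined by Lemma \ref{meas}. By Assumption \ref{A1}, \eqref{was} and the inequalities of Cauchy-Schwarz and Doob, $\Phi$ maps this space into itself and
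\[
\rho_t(\Phi X,\Phi X')\leq c\int_0^t\rho_s(X,X')\dd s,\qquad c=3T(2L+\alpha)^2+96L^2.
\]
Hence $\rho_T(\Phi^nX,\Phi^nX')\leq\frac{(cT)^n}{n!}\rho_T(X,X')$. Some power of $\Phi$ is therefore a contraction, and $\Phi$ has a unique fixed point. As $T$ is arbitrary, the assertion follows.\qed

\medskip
We now prove the estimate from which both theorems of \cite{CLY} follow. A reader interested only in stabilization may take $\varepsilon=0$, and so $w=0$ in the proof.

\begin{thm}\label{key}
Let Assumption \ref{A1} hold and let $\varepsilon\in\{0,1\}$. Suppose that $C,D>0$ satisfy, for all $(x,\mu)\in\R^d\times\mathcal P_2(\R^d)$,
\begin{align}\label{hyp}
\begin{aligned}
|f(x,\mu)|&\leq C\big(\varepsilon+|x|+\W_2(\mu,\delta_0)\big),\\
2\langle x,f(x,\mu)\rangle+|g(x,\mu)|^2+|g^0(x,\mu)|^2&\leq D\big(\varepsilon+|x|^2+\W_2^2(\mu,\delta_0)\big),
\end{aligned}
\end{align}
and that
\begin{align}\label{lam}
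\lambda:=\alpha-D-\alpha(\alpha+2C)\tau>0.
\end{align}
Then there is a constant $K=K(\alpha,\tau,C,D)$ such that the solution of \eqref{sys} satisfies
\begin{align}\label{est}
\E|X(t)|^2\leq K\big(e^{-2\lambda t}\,\E|X(0)|^2+\varepsilon\big),\qquad t\geq0.
\end{align}
\end{thm}
\noindent{\bf Proof.}
Put $\beta=\alpha e^{\lambda\tau}$ and $b=\beta-\lambda$. By \eqref{lam} we have $(\alpha+2C)\tau<1$ and $\lambda\tau\leq\alpha\tau(1-\alpha\tau)\leq1-\alpha\tau$. Thus $\beta\tau\leq\alpha\tau e^{1-\alpha\tau}\leq1$, and so $\beta-\alpha=\beta(1-e^{-\lambda\tau})\leq\beta\tau\lambda\leq\lambda$. Together with the definition of $\lambda$, this gives
\begin{align}\label{const}
0<b\leq\alpha,\qquad
\kappa:=b-D-(\alpha+2C)\beta\tau=(\beta-\alpha)\big(1-(\alpha+2C)\tau\big)>0.
\end{align}

Define
\[
Z(t)=e^{\lambda t}X(t)\quad(t\geq-\tau),\qquad H(t)=\beta\int_{t-\tau}^tZ(s)\dd s\quad(t\geq0).
\]
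Let $F,G,G^0$ be $e^{\lambda t}$ times the values of $f,g,g^0$ at $(X(t),\mu_t)$. The drift of $Z$ is $F(t)+\lambda Z(t)-\beta Z(t-\tau)$, while $\dot H(t)=\beta Z(t)-\beta Z(t-\tau)$. The delayed terms cancel on subtraction:
\begin{align}\label{neutral}
\dd(Z-H)=(F-bZ)\dd t+G\,\dd W_t+G^0\dd W^0_t.
\end{align}
With $w(t)=\varepsilon e^{\lambda t}$, it follows from \eqref{was}, \eqref{hyp} and $0<b\leq\alpha$ that
\begin{align}\label{coef}
\begin{aligned}
\|F-bZ\|&\leq(\alpha+2C)\|Z\|+Cw,\\
2\E\langle Z,F-bZ\rangle+\|G\|^2+\|G^0\|^2&\leq-2(b-D)\|Z\|^2+Dw^2.
\end{aligned}
\end{align}
Apply the It\^o formula to $|Z-H|^2$. Since $Z-H$, $G$ and $G^0$ have square-integrable suprema on bounded intervals, the stochastic integrals have mean zero. Hence, by \eqref{neutral} and \eqref{coef},
\begin{align}\label{ito}
\frac{\dd}{\dd t}\|Z-H\|^2
&=2\E\langle Z-H,F-bZ\rangle+\|G\|^2+\|G^0\|^2\nonumber\\
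&\leq-2(b-D)\|Z\|^2+2(\alpha+2C)\|H\|\|Z\|+2Cw\|H\|+Dw^2.
\end{align}

Set $N(t)=\int_{-\tau}^t\|Z(s)\|^2\dd s$, which is finite. The Cauchy-Schwarz inequality gives $\|H(t)\|^2\leq\beta^2\tau\int_{t-\tau}^t\|Z(s)\|^2\dd s$. From this and the Fubini theorem,
\begin{align}\label{H}
\|H(t)\|^2\leq\beta^2\tau N(t),\qquad\int_0^t\|H(s)\|^2\dd s\leq(\beta\tau)^2N(t)\leq N(t).
\end{align}
Consequently
\[
\int_0^t\|H\|\|Z\|\dd s\leq\beta\tau N(t),\qquad
\int_0^t2Cw\|H\|\dd s\leq\kappa N(t)+\frac{C^2}{\kappa}\int_0^tw^2\dd s.
\]
Integrating \eqref{ito} over $[0,t]$ and using the definition of $\kappa$ in \eqref{const}, we obtain
\begin{align}\label{fin}
\|Z(t)-H(t)\|^2+\kappa N(t)
&\leq\|Z(0)-H(0)\|^2+2(b-D)N(0)+\Big(D+\frac{C^2}{\kappa}\Big)\int_0^tw^2\dd s\nonumber\\
&\leq3\|X(0)\|^2+\Big(D+\frac{C^2}{\kappa}\Big)\frac{\varepsilon e^{2\lambda t}}{2\lambda}.
\end{align}
The last step uses \eqref{id}, by which $H(0)$ is $X(0)$ times a number in $[0,1]$ and $bN(0)\leq\alpha\tau\|X(0)\|^2\leq\|X(0)\|^2$. Finally, \eqref{H} shows that
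\[
e^{2\lambda t}\E|X(t)|^2=\|Z(t)\|^2\leq2\|Z(t)-H(t)\|^2+2\beta^2\tau N(t).
\]
Both terms on the right are controlled by \eqref{fin}, and \eqref{est} follows.\qed

\section{Boundedness control}
Under Assumption \ref{A1} there are constants $A,B>0$ such that, for all $(x,\mu)$,
\begin{align}\label{AB}
\begin{aligned}
|f(x,\mu)|&\leq A\big(1+|x|+\W_2(\mu,\delta_0)\big),\\
2\langle x,f(x,\mu)\rangle+|g(x,\mu)|^2+|g^0(x,\mu)|^2&\leq B\big(1+|x|^2+\W_2^2(\mu,\delta_0)\big).
\end{aligned}
\end{align}
Fix any such pair. In \cite{CLY} the first bound is also imposed on $g$ and $g^0$, so their constants are among those allowed here. Following their notation, put
\[
\phi(\tau)=4\alpha^2\tau^2,\qquad\psi(\tau)=12A^2\tau+4(3A^2+\alpha^2)\tau^2.
\]
The last assertion of the next theorem is \cite[Theorem 4.1]{CLY}.

\begin{thm}\label{bdd}
Let Assumption \ref{A1} and \eqref{AB} hold, and let $\alpha>B$. If
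\[
0<\tau<\hat\tau:=\frac{\alpha-B}{\alpha(\alpha+2A)},
\]
then the solution of \eqref{sys} satisfies $\sup_{t\geq0}\E|X(t)|^2<\infty$. In particular, this holds for $0<\tau<\tau^*:=\tau_1\wedge\tau_2$, where $\tau_1,\tau_2>0$ are determined by $\phi(\tau_1)=1/6$ and $\psi(\tau_2)=(\alpha-B)^2/(6\alpha^2)$.
\end{thm}
\noindent{\bf Proof.}
The first assertion is Theorem \ref{key} with $(\varepsilon,C,D)=(1,A,B)$. For the second, the inequality $(\alpha+2A)^2\tau_2^2\leq(2\alpha^2+8A^2)\tau_2^2\leq\psi(\tau_2)$ gives $\tau^*\leq\tau_2\leq\hat\tau/\sqrt6$.\qed

\section{Stabilization}
Suppose now that $f$, $g$ and $g^0$ vanish at $(0,\delta_0)$. Assumption \ref{A1} then provides constants $C,D>0$ such that, for all $(x,\mu)$,
\begin{align}
|f(x,\mu)|&\leq C\big(|x|+\W_2(\mu,\delta_0)\big),\label{lin}\\
2\langle x,f(x,\mu)\rangle+|g(x,\mu)|^2+|g^0(x,\mu)|^2&\leq D\big(|x|^2+\W_2^2(\mu,\delta_0)\big).\label{mon}
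\end{align}
Fix any such pair. As before, the constants of \cite{CLY}, for which \eqref{lin} also holds with $g$ and $g^0$ in place of $f$, are allowed. Put
\[
\varphi(\tau)=8C^2\tau+4(2C^2+\alpha^2)\tau^2.
\]
The last assertion of the next theorem is \cite[Theorem 5.1]{CLY}.

\begin{thm}\label{stab}
Let Assumption \ref{A1}, \eqref{lin} and \eqref{mon} hold, and let $\alpha>D$. If
\[
0<\tau<\bar\tau:=\frac{\alpha-D}{\alpha(\alpha+2C)},
\]
then the solution of \eqref{sys} satisfies
\begin{align}\label{rate}
\limsup_{t\to\infty}\frac1t\log\E|X(t)|^2\leq-2(\alpha-D)\Big(1-\frac{\tau}{\bar\tau}\Big).
\end{align}
In particular, let $\tau_3,\tau_4>0$ be determined by $\phi(\tau_3)=1/6$ and $\varphi(\tau_4)=(\alpha-D)^2/(6\alpha^2)$. Then, for every $0<\tau<\tau^{**}:=\tau_3\wedge\tau_4$,
\begin{align}\label{old}
\limsup_{t\to\infty}\frac1t\log\E|X(t)|^2\leq-\gamma,\qquad
\gamma=\frac{1-6\phi(\tau)}{2\tau}\wedge\frac{(\alpha-D)^2-6\alpha^2\varphi(\tau)}{\alpha-D}.
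\end{align}
\end{thm}
\noindent{\bf Proof.}
The number in \eqref{lam} is $\lambda=(\alpha-D)(1-\tau/\bar\tau)$, so \eqref{rate} follows from Theorem \ref{key} with $\varepsilon=0$. Next,
\[
(\alpha+2C)^2\tau_4^2\leq(2\alpha^2+8C^2)\tau_4^2\leq\varphi(\tau_4)=\frac{(\alpha-D)^2}{6\alpha^2},
\]
and therefore $\tau^{**}\leq\tau_4\leq\bar\tau/\sqrt6<\bar\tau/2$. For $\tau<\tau^{**}$ we thus have $2\lambda>\alpha-D>\gamma$, and \eqref{rate} implies \eqref{old}.\qed

\medskip
The example of \cite{CLY} shows how far apart the two bounds can be.

\begin{expl}
Consider the scalar controlled system
\begin{align*}
\dd y(t)&=\big(3y(t)+\E^1y(t)-22y(t-\tau)\big)\dd t\\
&\quad+\big(y(t)+\E^1y(t)\big)\dd W_t+\big(y(t)+\E^1y(t)\big)\dd W^0_t,
\end{align*}
with $y=1$ on $[-\tau,0]$. The mean $m$ of a measure $\mu$ satisfies $|m|\leq\W_2(\mu,\delta_0)$, and
\[
|3x+m|\leq3(|x|+|m|),\qquad 2x(3x+m)+2(x+m)^2\leq11(x^2+m^2).
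\]
So we may take $C=3$ and $D=11$, with $\alpha=22$. Theorem \ref{stab} gives
\[
\limsup_{t\to\infty}\frac1t\log\E|y(t)|^2\leq-22(1-56\tau),\qquad0<\tau<\bar\tau=\frac1{56}.
\]
The threshold $\bar\tau\approx1.786\times10^{-2}$ is about $31$ times the threshold $\tau^{**}\approx5.696\times10^{-4}$ of \cite{CLY}. At the delay $\tau=5\times10^{-4}$ chosen there, the bound on the exponent improves from $-1.363$ to $-21.384$.
\end{expl}

\section{Conclusions}
For globally Lipschitz MV-SDEs with common noise, the boundedness and stabilization theorems of \cite{CLY} both follow from the cancellation \eqref{neutral}. The conditional law enters the estimates only through \eqref{was}, so no derivative with respect to the measure is required. The increment $X(t)-X(t-\tau)$, whose norm is in general of order $\sqrt\tau$, gives way to the time integral $H$, whose norm is of order $\tau$. This shortens the proof, and it explains why the diffusion coefficients affect the new delay thresholds only through the one-sided constants $B$ and $D$. These thresholds are sufficient conditions, and we do not claim that they are optimal.

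\end{document}
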